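# The cost of a Euclidean Barzilai-Borwein steplength under a fixed metric for convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variable metric Barzilai-Borwein method of Guo, Xu, Zhu and Zhang scales the search direction by a matrix, but computes the steplength in the Euclidean inner product. We study the cost of this mismatch for strictly convex quadratics on $R^n$ with Hessian $A$ and a fixed metric $I\preceq D\preceq\mu I$. Let $\kappa\ge2$ bound the condition number of $D^{-1}A$. In the worst case, a steplength adapted to $D$ needs asymptotically of the order of $\kappa$ iterations per digit of accuracy. We prove that the Euclidean steplength needs of the order of $\mu+\kappa\mu^{2/3}$ iterations if $n=2$, or if $n\geq2$ and $A$ and $D$ commute. For general pairs in a fixed dimension $n\ge3$, the exponent $2/3$ is replaced by one between $1-1/(2n-2)$ and $1-1/(2n-1)$. The upper bounds hold both for unit steps and for the nonmonotone line search, uniformly in its memory and weight. The lower bounds are proved for unit steps.

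**Keywords:** variable metric; Barzilai-Borwein method; preconditioning; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C20, 90C60

## 1. Introduction

Let $f$ be smooth and let $h$ be convex. To minimize $f+h$ over $R^n$, Guo, Xu, Zhu and Zhang [1] use the iteration

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=\arg\min_v\Big\{\langle\nabla f(x_k),v\rangle+\frac{\alpha_k}2\|v\|_{D_k}^2+h(x_k+v)\Big\}.\tag{1.1}$$

Here $D_k$ is positive definite, $\lambda_k$ comes from a nonmonotone line search, and $\alpha_k$ is the Barzilai-Borwein (BB) quotient [2]

$$\alpha_{k+1}=\frac{\langle s_k,\nabla f(x_{k+1})-\nabla f(x_k)\rangle}{\langle s_k,s_k\rangle},\qquad s_k=x_{k+1}-x_k.\tag{1.2}$$

The metric enters (1.1) but not (1.2). We ask how much of the benefit of a good metric survives this mismatch.

Without scaling, the BB method on strictly convex quadratics is well understood. Raydan [3] proved convergence, and Dai and Liao [4] proved R-linear convergence. For condition number $\kappa$, Li and Sun [5] obtained the R-factor $1-1/\kappa$, and Yang and Yuan [6] showed that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$. Yang and Yuan also studied Lyapunov functions for this iteration [7] and spectrally weighted Rayleigh quotients [8].

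Scaled gradient methods usually adapt the steplength to the metric [9, 10]. For a fixed metric $D$, replacing the denominator of (1.2) by $\|s_k\|_D^2$ gives the ordinary BB method in the variables $D^{1/2}x$, so the results above apply to the preconditioned Hessian. They do not apply to (1.2), which is not a Rayleigh quotient of that matrix and can lie far above its spectrum. The analysis in [1] gives no rate. In the magnetic resonance experiments reported there, the metrics are forced to tend to $I$, so the mismatch disappears in the limit.

We treat the model case

$$h=0,\qquad f(x)=\tfrac12\langle x-x^*,A(x-x^*)\rangle,\qquad A\succ0,\qquad D_k=D,\qquad I\preceq D\preceq\mu I.\tag{1.3}$$

For unit steps, the normalization $D\succeq I$ is forced up to a factor of two. Indeed, if $A=I$ and $x_0-x^*$ is an eigenvector of $D$ with eigenvalue $d\le1/2$, then each step multiplies the error by $1-1/d\le-1$.

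Let $R=\limsup\|x_k-x^*\|^{1/k}$. Let $\mathcal C_n(\kappa,\mu)$ be the supremum of $1/\log(1/R)$ over all unit-step runs on problems (1.3) for which $D^{-1}A$ has condition number at most $\kappa$. Define $\mathcal C_n^{\rm com}$ in the same way under the restriction $AD=DA$. For $\kappa\ge2$ and $\mu\ge1$ we prove that, with absolute constants,

$$\mathcal C_n^{\rm com}(\kappa,\mu)\asymp\mathcal C_2(\kappa,\mu)\asymp\mu+\kappa\mu^{2/3}\qquad(n\ge2),\tag{1.4}$$

and that

$$c_n\Big(\mu+\frac{\kappa\mu^{1-\frac1{2n-2}}}{\log^2(2\mu)}\Big)\le\mathcal C_n(\kappa,\mu)\le C_n\Big(\mu+\kappa\mu^{1-\frac1{2n-1}}\Big)\qquad(n\ge3).\tag{1.5}$$

For comparison, the adapted steplength costs $O(\kappa)$, and discarding the metric altogether costs $O(\kappa\mu)$.

The exponent $2/3$ has a simple origin. The iteration can stall for about $\mu$ steps, but a stall uses up a large component of the gradient. Rebuilding that component requires steps of total normalized length about $\mu^{1/3}$. When $A$ and $D$ do not commute, cancellation between eigencomponents makes stalls cheaper.

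Section 2 states the method and reduces it to a recurrence. Section 3 proves the upper bounds, Section 4 constructs the slow examples, and Section 5 concludes.

We write $\|v\|_D^2=\langle v,Dv\rangle$ and $u_+=\max\{u,0\}$. Positive constants $c,C$ may change from line to line and depend only on the integer $m$ specified in Sections 3 and 4. The relation $u\asymp v$ means $cv\le u\le Cv$.

## 2. The method

The line search of [1], which builds on [11, 12], accepts $\lambda$ if

$$f(x_k+\lambda d_k)\le\eta\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})+(1-\eta)f(x_k)-\frac\gamma2\lambda\alpha_k\|d_k\|_D^2.\tag{2.1}$$

We assume that the safeguarding interval for $\alpha_k$ in [1] contains the spectrum of $A$, so that it can be omitted.

**Algorithm 1** (for problem (1.3)).

- **Step 0.** Choose $x_0$, $\alpha_0\in[\lambda_{\min}(A),\lambda_{\max}(A)]$, $\gamma\in(0,1)$, $\eta\in[0,1]$ and an integer $M\ge1$. Set $k=0$.
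- **Step 1.** Stop if $\nabla f(x_k)=0$. Otherwise set $d_k=-\alpha_k^{-1}D^{-1}\nabla f(x_k)$.
- **Step 2.** In the *unit-step version*, set $\lambda_k=1$. In the *line-search version*, let $\lambda_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (2.1).
- **Step 3.** Set $x_{k+1}=x_k+\lambda_kd_k$, compute $\alpha_{k+1}$ by (1.2), increase $k$ and return to Step 1.

Let $L$ and $L/\kappa$ be the extreme eigenvalues of $D^{-1}A$. Put

$$B=D^{-1/2},\qquad H=L^{-1}BAB,\qquad g_k=B\nabla f(x_k),\qquad t_k=\frac{L\lambda_k}{\alpha_k},\qquad\tau_k=\sum_{l<k}t_l,$$

$$G_k=\|g_k\|^2,\qquad Q_k=\langle g_k,Hg_k\rangle,\qquad N_k=\|Bg_k\|^2.$$

The spectrum of $H$ lies in $[1/\kappa,1]$, and $G_k/\mu\le N_k\le G_k$.

**Lemma 2.1.** *Both versions of Algorithm 1 satisfy*

$$g_{k+1}=(I-t_kH)g_k,\qquad\min\Big\{\frac12,\frac{N_k}{Q_k}\Big\}\le t_{k+1}\le\frac{N_k}{Q_k}.\tag{2.2}$$

*Moreover, $t_k\le\kappa$ for $k\ge0$, and $t_k\ge1/(2\mu)$ for $k\ge1$.*

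*Proof.* The recurrence follows by substitution. Since $s_k$ is a multiple of $Bg_k$, we have $\alpha_{k+1}=LQ_k/N_k$. Also,

$$f(x_k+\lambda d_k)-f(x_k)\le-\lambda\Big(\alpha_k-\frac{\lambda L}2\Big)\|d_k\|_D^2,$$

so (2.1) holds whenever $L\lambda/\alpha_k\le1$. This gives (2.2). The last assertions follow from $1/\mu\le N_k/Q_k\le\kappa$ and $\alpha_0\ge\lambda_{\min}(A)\ge L/\kappa$. □

## 3. Convergence analysis

In this section, $m=1$ if $AD=DA$, and $m=n-1$ otherwise. We first show that progress is governed by the total steplength $\tau_k$. We then bound the number of iterations needed to accumulate a given total steplength.

Set $\theta=1.1$ and

$$\psi(u)=1-\theta u+u^2,\qquad V(r,t)=\langle r,H^{-3}\psi(tH)r\rangle.$$

Note that $2/3\le\psi(u)\le1+u^2$ for $u\ge0$.

**Lemma 3.1.** *If $t,t',E\ge0$ and $t'\langle r,Hr\rangle\le\theta\|r\|^2+E$, then*

$$V((I-tH)r,t')\le V(r,t)-\frac t4\|H^{-1}r\|^2+(t^2t'+t'^3)E.$$

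*Proof.* For $u,v\ge0$,

$$\begin{aligned}&\psi(v)-(1-v)^2\psi(u)+(v^2u+\theta^{-2}u^3)(u-\theta)\\&\qquad=v\,[2-\theta-2u(\theta-u)]+\theta^{-2}u(\theta-u)^2(\theta+u)\ge\frac v4,\end{aligned}$$

because $2-\theta-\theta^2/2>1/4$. For an eigenvalue $\nu$ of $H$, take $v=t\nu$ and $u=t'\nu$. Multiply by $\nu^{-3}$ times the squared eigencomponent of $r$, and sum. □

**Lemma 3.2.** *The sequence $V_k=V(g_k,t_k)$ is nonincreasing, and $\frac23G_k\le V_k\le2\kappa^3G_k$. If $g_K\ne0$, then*

$$\tau_K\le\kappa+8\kappa\log(V_0/V_K).\tag{3.1}$$

*Proof.* By (2.2), Lemma 3.1 applies with $E=0$ and gives

$$t_k\|H^{-1}g_k\|^2\le4(V_k-V_{k+1}).$$

The bounds on $V_k$ follow from those on $\psi$ and from $t_k\le\kappa$. Since $\psi(v)=(1-v)^2+(2-\theta)v$,

$$V_k\le\kappa\|H^{-1}g_{k+1}\|^2+t_k\|H^{-1}g_k\|^2.$$

Multiplying by $t_{k+1}/\kappa\le1$ gives $t_{k+1}V_k/\kappa\le4(V_k-V_{k+2})$. Hence $V_{k+2}\le e^{-t_{k+1}/(4\kappa)}V_k$. Take the product over $0\le k\le K-2$ and use monotonicity. □

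In the next three lemmas we assume $\kappa\ge2$. To account for cancellation in $Bg$, define

$$Y(g)=\sum_{i=0}^m\|BH^ig\|^2,\qquad Y_k=Y(g_k),\qquad\Lambda_k=\frac{G_k}{Y_k},\qquad q_k=\frac{Q_k}{G_k}.$$

Then $1/(m+1)\le\Lambda_k\le\mu$ and $q_k\le1$.

**Lemma 3.3.** *We have $Y(Hg)\le CY(g)$. For every smooth function $F$ on $[0,1]$,*

$$\|BF(H)g\|^2\le C\max_{0\le p<m}\|F^{(p)}\|_\infty^2\,Y(g).$$

*Proof.* If $AD=DA$, then $B$ commutes with $H$ and both claims are immediate. Otherwise $m=n-1$, and the first claim follows from the Cayley-Hamilton theorem. For the second, let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $H$. Newton's interpolation formula gives

$$F(H)=\sum_{p=0}^mF[\nu_1,\dots,\nu_{p+1}]\prod_{i\le p}(H-\nu_iI).$$

For $p<m$, the divided difference is bounded by $\|F^{(p)}\|_\infty$. The last one is a difference of two divided differences of order $m-1$, divided by $\nu_n-\nu_1\ge1/2$. □

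The next lemma limits how fast the gradient can be rebuilt. Its right-hand side involves $Y_j$, which can be much smaller than $G_j$. The separation of low and high eigenvalues in its proof goes back to [3, 4].

**Lemma 3.4.** *Let $t_j\le2$, $k\ge j$ and $T=1+\tau_k-\tau_j$. Then*

$$\sum_{l=j}^{k-1}(G_{l+1}-G_l)_+\le CT^{2m+1}Y_j.$$

*Proof.* For $\sigma=2(4/3)^s$, $s=0,1,\dots$, let $I_\sigma$ be the set of $l\in[j,k-1]$ with

$$\sigma<\max_{j\le i\le l}t_i\le4\sigma/3.$$

Outside these sets we have $t_l\le2$, so $G_{l+1}\le G_l$. Fix a nonempty $I_\sigma=[l_0,l_1]$. Then $l_0>j$ and $t_{l_0-1}\le\sigma<t_{l_0}\le T$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1.2]$ and to $0$ on $[1.5,\infty)$. Put $u_l=\chi(\sigma H)g_l$ and $r_l=g_l-u_l$. For $j\le l\le l_1$ we have $u_l=F_l(H)g_j$, where

$$F_l(\nu)=\chi(\sigma\nu)\prod_{i=j}^{l-1}(1-t_i\nu).$$

On the support of $\chi(\sigma\,\cdot)$, every factor has modulus at most one. Hence $\|F_l^{(p)}\|_\infty\le CT^p$ for $p<m$. Lemma 3.3 gives $\|Bu_l\|^2\le E:=CT^{2m-2}Y_j$. By (2.2),

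$$t_{l+1}\langle r_l,Hr_l\rangle\le N_l\le(\|r_l\|+\sqrt E)^2\le\theta\|r_l\|^2+11E.\tag{3.2}$$

The vectors $r_l$ involve only eigenvalues above $1.2/\sigma$. Thus (3.2) with $l=l_0-1$ gives $\|r_{l_0-1}\|^2\le110E$, and so $V(r_{l_0-1},t_{l_0-1})\le C\sigma^3E$.

Apply Lemma 3.1 for $l=l_0-1,\dots,l_1$, taking $t'=t_{l+1}$ for $l<l_1$ and $t'=0$ for $l=l_1$. Summation gives

$$\|r_{l_1+1}\|^2+\sum_{l\in I_\sigma}t_l\|H^{-1}r_l\|^2\le C\sigma^2TE.\tag{3.3}$$

Let $U_l$ be the squared norm of the part of $g_l$ belonging to eigenvalues at least $1.5/\sigma$. On these eigenspaces $g_l$ and $r_l$ agree. The steps in $I_\sigma$ do not increase $G_l-U_l$, and

$$U_l-U_{l+1}\le2t_l\langle r_l,Hr_l\rangle\le2t_l\|H^{-1}r_l\|^2.$$

Therefore (3.3) implies

$$\sum_{l\in I_\sigma}(G_{l+1}-G_l)_+\le U_{l_1+1}+\sum_{l\in I_\sigma}(U_l-U_{l+1})_+\le C\sigma^2TE.$$

Summing over the geometric sequence of values $\sigma\le T$ proves the lemma. □

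We next count consecutive short steps, using a discrete form of the classical van der Corput sublevel set argument (see [13]).

**Lemma 3.5.** *There is $c_0\in(0,1/4]$, depending only on $m$, with the following property. If $k\ge j$ and $\tau_k-\tau_j\le c_0$, then $G_l\asymp G_j$, $Q_l\asymp Q_j$ and $Y_l\asymp Y_j$ for $j\le l\le k$, and*

$$k-j\le C\log(2\mu)+Cq_j\,\mu^{1-\frac1{2m}}\Lambda_j^{\frac1{2m}}.\tag{3.4}$$

*Proof.* Between $j$ and $l$, each eigencomponent is multiplied by a number in $[1-c_0,1]$. Moreover, $Y^{1/2}$ is a norm, and Lemma 3.3 gives

$$Y(g_l-g_j)^{1/2}\le(e^{Cc_0}-1)Y_j^{1/2}.$$

This proves the three comparisons for small $c_0$.

Put $b=\frac12(Y_j/(m+1))^{1/2}$. Choose $p\le m$ and a unit vector $e$ with $\langle e,BH^pg_j\rangle\ge2b$, and let $y_l^{(i)}=\langle e,BH^ig_l\rangle/b$. For small $c_0$ we have $y_l^{(p)}\ge1$ on $[j,k]$. Also,

$$y_{l+1}^{(i)}-y_l^{(i)}=-t_ly_l^{(i+1)}.$$

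Let $0<\ell\le1$, and call an integer interval $[l',l'']$ *short* if $\tau_{l''}-\tau_{l'}\le2\ell$. Suppose that on some interval $y^{(i+1)}$ has constant sign and modulus at least $\ell^{p-i-1}$. Then $y^{(i)}$ is monotone there. After removing one short interval, at most two intervals remain, and on each of them $y^{(i)}$ has constant sign and modulus at least $\ell^{p-i}$. By descending induction on $i$,

$$N_l\ge b^2\ell^{2m}\quad\text{outside at most $2^m$ short intervals.}\tag{3.5}$$

For $j\le l\le k-2$ we have $t_{l+1}<1/2$. Hence (2.2) gives

$$t_{l+1}=N_l/Q_l\ge N_l/Q_j\ge1/(2\mu q_j).$$

Given $\delta>0$, set $\ell=(\delta Q_j/b^2)^{1/(2m)}=C(\delta q_j\Lambda_j)^{1/(2m)}$. The number of these indices $l$ with $\delta/2\le t_{l+1}<\delta$ is at most $2^m(2+4\ell/\delta)$. For $\ell\le1$, this holds because they all lie in the short intervals of (3.5). For $\ell>1$, it follows from $\tau_k-\tau_j\le c_0$. Summing over $\delta=2^i/(\mu q_j)\le1$, $i\ge0$, gives (3.4). □

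We can now prove the upper bounds in (1.4) and (1.5).

**Theorem 3.1.** *Assume (1.3), and let $\kappa$ be the condition number of $D^{-1}A$. Put $m=1$ if $AD=DA$, and $m=n-1$ otherwise. For $0<\varepsilon<1$, both versions of Algorithm 1 satisfy $f(x_K)\le\varepsilon f(x_0)$ whenever*

$$K\ge C\Big(\mu+\kappa\mu^{1-\frac1{2m+1}}\Big)\log\frac{2\kappa}\varepsilon,$$

*unless they have already stopped at $x^*$. The constant $C$ depends only on $m$.*

*Proof.* Suppose that $f(x_K)>\varepsilon f(x_0)$. Since $G_k\le2Lf(x_k)\le\kappa G_k$, Lemma 3.2 gives $V_0/V_K\le3\kappa^4/\varepsilon$. Put $\mathcal L=\log(2\kappa/\varepsilon)$. Then

$$\tau_K\le C\kappa\mathcal L,\qquad\log(G_j/G_k)\le C\mathcal L\quad(0\le j,k\le K).\tag{3.6}$$

If $\kappa<2$, the inequality $K-1\le2\mu\tau_K$ suffices. So let $\kappa\ge2$.

We partition the steps $0,\dots,K-1$ into blocks. For a block starting at $j$, let $k\le K$ be maximal with $\tau_k-\tau_j\le c_0$. If $k<K$, the block consists of the steps $j,\dots,k$. There are at most $\tau_K/c_0$ such blocks. The remaining final block has at most $C\mu$ steps by Lemma 2.1.

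Consider a nonfinal block with $\tau_k-\tau_j<c_0/2$. Either it has one step, or

$$c_0/2<t_k\le N_{k-1}/Q_{k-1}\le CY_j/Q_j.$$

In the second case $q_j\Lambda_j\le C$. By (3.4), the block has at most $C\mu^{1-1/(2m)}$ steps.

Call the other nonfinal blocks *full*. A full block satisfies

$$G_j-G_k\ge\sum_{l=j}^{k-1}t_lQ_l\ge cq_jG_j.\tag{3.7}$$

For $\Lambda=2^i/(m+1)\le\mu$, $i\geq0$, let $\mathcal J_\Lambda$ be the set of starting indices of full blocks with $\Lambda\le\Lambda_j<2\Lambda$. Put $S=\Lambda^{1/(2m+1)}$. We claim that

$$\sum_{j\in\mathcal J_\Lambda}q_j\le C(\tau_K/S+\mathcal L).\tag{3.8}$$

Divide $\mathcal J_\Lambda$ into consecutive groups. A group with first index $j$ continues as long as its indices $i$ satisfy $G_i>G_j/2$ and $\tau_i-\tau_j\le S$. By Lemma 3.4, the sum of all increases of $G$ during a group is at most

$$C(2+S)^{2m+1}G_j/\Lambda\le CG_j.$$

The sum of all decreases is therefore also at most $CG_j$. By (3.7), each group contributes at most $C$ to (3.8).

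Let $j<j'$ be the first indices of consecutive groups, and put $u=(\tau_{j'}-\tau_j)/S$. Either $G_{j'}\le G_j/2$, or $u>1$ and Lemma 3.4 gives $G_{j'}\le Cu^{2m+1}G_j$. In both cases,

$$\log(G_j/G_{j'})\ge\log2-Cu.$$

Summing and using (3.6), we find that there are at most $C(\tau_K/S+\mathcal L)$ groups. This proves (3.8).

Finally, (3.4) and (3.8) give

$$\begin{aligned}K&\le C\mu+C\mu^{1-\frac1{2m}}\Big[\tau_K+\sum_\Lambda\Lambda^{\frac1{2m}}\big(\Lambda^{-\frac1{2m+1}}\tau_K+\mathcal L\big)\Big]\\&\le C\mu^{1-\frac1{2m+1}}\tau_K+C\mu\mathcal L,\end{aligned}$$

because both sums are increasing geometric sums over $\Lambda\le\mu$. Now apply (3.6). □

## 4. Worst-case examples

We construct unit-step runs that are periodic up to a scalar factor and stall during most of each period.

In this section the dimension is $m+1$. Given $a>0$, $0<\nu_1<\dots<\nu_m$, $\zeta\in[1/\mu,1/4]$ and $p\in R^m$ with $\|p\|\le1/2$, set

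$$D^{-1}=\zeta I+\binom{1/2}{p}\binom{1/2}{p}^T,\qquad A=D^{1/2}\operatorname{diag}(a,a+\nu_1,\dots,a+\nu_m)D^{1/2}.\tag{4.1}$$

Then $I\prec D\preceq\mu I$. Write $g_k$ as a multiple of $(2,z_k)$, where $z_k=(z_k^1,\dots,z_k^m)$, and put $w_k=\alpha_k-a$ and $\beta_k=1/w_k$. The unit-step iteration becomes

$$z_{k+1}^i=(1-\nu_i\beta_k)z_k^i,\qquad w_{k+1}=W(z_k),\tag{4.2}$$

where

$$W(z)=\frac{\sum_i\nu_i(z^i)^2+a\,(G(z)-N(z))}{N(z)},$$

$$G(z)=4+\|z\|^2,\qquad N(z)=\zeta G(z)+y(z)^2,\qquad y(z)=1+\langle p,z\rangle.$$

Since $0<N<G$, the function $W$ is positive and continuous. We use two regimes:

- **(i)** $m=1$, $\quad\rho=\mu^{-1/6}$, $\quad K=\lfloor c_1\mu\rfloor$;
- **(ii)** $m\ge2$, $\quad\rho=1/\log\mu$, $\quad K=\lfloor c_1\mu^{1-1/(2m)}\rfloor$.

**Lemma 4.1.** *There are $c_1>0$ and $\mu_0$, depending only on $m$, such that the following holds in each regime. For $\mu\ge\mu_0$ and $0<a\le\rho^2$, the other parameters in (4.1) can be chosen so that $\nu_m\le3m-1$ and (4.2) has a $K$-periodic solution with*

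$$\sum_{k=0}^{K-1}\beta_k\le C\rho^{-2}.$$

*In regime (i) one can take $p=0$.*

*Proof.* In the orbit to be constructed, two long steps make $z$ large, and a stall follows. The last $m$ steps then almost annihilate $z^m,\dots,z^1$, in that order. We close the orbit by a fixed point argument. All $o(1)$ terms refer to $\mu\to\infty$ and are uniform in the remaining parameters.

*Step 1: Trial orbits.* The unknowns are

$$\zeta\in[1/\mu,\rho^3],\qquad\xi\in[-\rho^{1/5},\rho^{1/5}]^m,\qquad b\in[-C_0,C_0]^m,\qquad v\in\mathcal V,$$

where $C_0$ is fixed below and

$$\mathcal V=\{(v_0,\dots,v_m):\ v_0\ge0.05,\ \ v_1=1,\ \ 0.3\le v_i-v_{i-1}\le3\ \ (1\le i\le m)\}.$$

In regime (i) we fix $b=0$. Define

$$\nu_i=v_i(1-\xi_i),\qquad e_m=3,\qquad e_i=3.6\,\nu_1/\nu_m\ \ (i<m),$$

$$p_i=b_i\rho^{e_i},\qquad z_0^i=-\rho^{4-e_i},\qquad w_0=v_0.$$

For large $\mu$, the $\nu_i$ are uniformly separated, $\nu_1=1+o(1)$, $\nu_m\le3m-1$, $c\le e_i\le3$ and $p=o(1)$.

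Define a trial orbit by $w_{k+1}=W(z_k)$ for $0\le k<K$, together with

$$\begin{aligned}z_{k+1}^i&=(1-\nu_i\beta_k)z_k^i&&(0\le k\le2),\\z_{k+1}^i&=(1-\nu_i\beta_k)_+z_k^i&&(3\le k<K-i),\\z_k^i&=z_0^i\prod_{l=1}^{K-k}(1-\nu_i/v_l)^{-1}&&(K-i<k\le K).\end{aligned}\tag{4.3}$$

It depends continuously on the unknowns, and $z_K=z_0$. The entries in the last line are $O(\rho^{4-e_i})$. The trial orbit is a periodic solution of (4.2) provided that all factors in the second line are positive and

$$w_{K-i}=v_i\quad(0\le i\le m),\qquad\xi_iz_{K-i}^i=z_{K-i+1}^i\quad(1\le i\le m).\tag{4.4}$$

*Step 2: Estimates for all trial orbits.* Since $0.05\le v_0\le0.7$ and $a\le\rho^2$, direct substitution gives

$$w_1\asymp w_2\asymp\rho^2,\qquad z_3^i\asymp\rho^{-e_i},\qquad\beta_3\le C\rho^2.\tag{4.5}$$

For large $\mu$ these constants do not depend on $C_0$, because $y(z_k)=1+o(1)$ for $k\le2$. Along the whole orbit $|y(z_k)|\le C$, and

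$$c\zeta\le\beta_{k+1}\le C\zeta+C\,\frac{\zeta+y(z_k)^2}{\|z_k\|^2}.\tag{4.6}$$

The sequence $Z_k=(z_k^1)^2$ is nonincreasing for $3\le k\le K-1$. Hence (4.6) gives

$$\beta_k\le C\zeta+\frac C{Z_{k-1}}\quad(4\le k\le K),\qquad Z_{k+1}\ge(1-C\zeta)Z_k-C\quad(4\le k\le K-2).\tag{4.7}$$

In particular,

$$w_{K-1}\le1\quad\Longrightarrow\quad Z_{K-i}=O(1)\ \text{ for each fixed }i\ge1.\tag{4.8}$$

Bernoulli's inequality gives $z_k^i/z_3^i\le(z_k^1/z_3^1)^{\nu_i/\nu_1}$ for $3\le k\le K-i$. Also, $e_1\nu_i/\nu_1-e_i\ge c$ for $i\ge2$. Thus all coordinates with $i\ge2$ are $o(1)$ once $Z_k$ is bounded. Consequently, for $3\le k\le K-1$,

$$Z_k=O(1)\quad\Longrightarrow\quad w_{k+1}=Z_k+o(1).\tag{4.9}$$

In regime (ii), put

$$J=3+\lceil\log\mu\rceil,\qquad\omega_i=\prod_{l\ne i}\frac{\nu_l}{\nu_l-\nu_i},\qquad\hat b_i=-\frac{\omega_i\rho^{-e_i}}{z_J^i}.$$

Induction using (4.6) gives $\beta_k\le C\rho^3$ for $4\le k\le J$. Hence $\beta_3+\dots+\beta_J=o(1)$ and $z_J^i=(1+o(1))z_3^i$. By (4.5), we can fix $C_0$ so that $|\hat b_i|\le C_0$ for all trial orbits.

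*Step 3: A fixed point.* Let $X$ collect the unknowns. Let $\Psi(X)$ have the components

$$1-w_{K-1},\qquad\xi_iz_{K-i}^i-z_{K-i+1}^i,\qquad b-\hat b,\qquad v-(w_K,\dots,w_{K-m}),$$

corresponding to $\zeta$, $\xi_i$, $b$ and $v$. The third is omitted in regime (i). Brouwer's theorem gives a point with $X=\Pi(X-\Psi(X))$, where $\Pi$ is the projection onto the compact convex set of unknowns. We work at this point from now on.

The projection acts separately on each factor. If on some factor $\Psi=s(X-\hat X)$, with $s>0$ and $\hat X$ in that factor, then the projection inequality forces $X=\hat X$ there. In particular, $b=\hat b$ in regime (ii).

*Step 4: $w_{K-1}=1$.* It suffices to show that $w_{K-1}<1$ if $\zeta=\rho^3$, and that $w_{K-1}>1$ if $\zeta=1/\mu$. These signs exclude both endpoints, so the first component of $\Psi$ must vanish.

If $\zeta=\rho^3$, then (4.6) gives

$$Z_{K-2}\le C\rho^{-6}e^{-c\rho^3K}=o(1).$$

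By (4.9), $w_{K-1}=o(1)$.

Now let $\zeta=1/\mu$. By (4.8), it is enough to prove that $Z_{K-m}\to\infty$. In regime (i), $Z_4\asymp\mu$, and (4.7) gives $Z_{k+1}\ge Z_k-C$. A sufficiently small $c_1$ therefore works.

In regime (ii), define

$$F_k(\nu)=\prod_{l=k}^{J-1}(1-\beta_l\nu)^{-1}\quad(3\le k<J),\qquad F_k(\nu)=\prod_{l=J}^{k-1}(1-\beta_l\nu)\quad(J\le k\le K-m).$$

Let $S_k$ be the sum of the $\beta_l$ occurring in $F_k$. As long as $S_k=o(1)$, the equality $b=\hat b$ gives

$$y(z_k)=F_k(0)-\sum_i\omega_iF_k(\nu_i).$$

This is the error at $0$ of Lagrange interpolation at $\nu_1,\dots,\nu_m$. Since $|F_k^{(m)}|\le CS_k^m$ on $[0,\nu_m]$, we get $|y(z_k)|\le CS_k^m$. By (4.6),

$$\beta_{k+1}\le C/\mu+C\rho^6S_k^{2m}.\tag{4.10}$$

For $3\le k\le J$, put $\bar\beta_k=\max_{k\le l\le J}\beta_l$. Since $S_k\le J\bar\beta_k$ and $J\le C/\rho$,

$$\bar\beta_{k+1}\le C/\mu+C\rho^5\bar\beta_k\le C/\mu+\bar\beta_k/3\qquad(3\le k<J).$$

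Thus $\beta_J\le C/\mu$. After index $J$, (4.10) gives $\beta_{k+1}\le C/\mu$ as long as $S_k\le\mu^{-1/(2m)}$. For small $c_1$, this remains true up to $k=K-m$. Hence $Z_{K-m}\asymp Z_3\to\infty$.

*Step 5: The last steplengths.* Write $u_i=w_{K-i}$, so that $u_1=1$. By (4.8) and (4.9), $u_i=Z_{K-i-1}+o(1)$ for each fixed $i\ge0$. Therefore, for each fixed $i\ge1$,

$$u_{i+1}\ge u_i-o(1)\ge1-o(1),\qquad u_{i-1}=u_i(1-1/u_{i+1})^2+o(1).$$

It follows that

$$u_i/u_{i+1}-o(1)\le u_i-u_{i-1}\le2+o(1).$$

The upper bound, applied with $i+1$, shows that the lower bound is at least $1/3-o(1)$. In particular, $u_2\ge4/3-o(1)$ and $u_0\ge1/16-o(1)$. Hence $(u_0,\dots,u_m)\in\mathcal V$, and Step 3 gives the first group of equations in (4.4).

These estimates also give

$$1-\nu_i\beta_k\ge c\qquad(3\le k<K-i).\tag{4.11}$$

Indeed, fix a large constant integer $i_0$. For $k\ge K-i_0$, the separation of the $u_l$ gives $w_k\ge v_i+0.3$. For $4\le k<K-i_0$, we have $Z_{k-1}\ge0.3\,i_0$, so (4.7) gives $\nu_m\beta_k\le1/2$. For $k=3$, use (4.5).

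*Step 6: Closing the orbit.* We have $Z_{K-1}\asymp1$. With all sums taken over $3\le k\le K-2$,

$$\nu_1\sum\beta_k\le\log\frac{z_3^1}{z_{K-1}^1}\le C\log\frac1\rho,\qquad2\nu_1\sum\frac{\beta_k}{Z_k}\le\sum\Big(\frac1{Z_{k+1}}-\frac1{Z_k}\Big)\le C.\tag{4.12}$$

Together with (4.5) and (4.7), this gives $\sum\beta_k^2\le C$. By (4.11),

$$\log(z_{K-i}^i/z_3^i)=-\nu_i\sum\beta_k+O(1).$$

Comparing with the case $i=1$ and using $e_1\nu_i/\nu_1\le3.6$, we obtain

$$z_{K-i}^i\asymp\rho^{e_1\nu_i/\nu_1-e_i}\ge\rho^{3.6-e_i}.$$

Thus $|z_{K-i+1}^i/z_{K-i}^i|\le C\rho^{0.4}\le\rho^{1/5}$, and Step 3 gives the remaining equations in (4.4). The orbit is therefore periodic. The bound on its total steplength follows from (4.5), (4.12) and $w_{K-1}=1$. □

The following theorem gives the lower bounds in (1.4) and (1.5).

**Theorem 4.1.** *Let $\kappa\ge2$ and $\mu\ge1$. In each case below, there is a problem (1.3) on $R^n$, with $D$ diagonal and with $D^{-1}A$ of condition number at most $\kappa$, on which some run of the unit-step version of Algorithm 1 satisfies*

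$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}\ge e^{-C/\mathcal K}.$$

1. *$n\ge2$ and $\mathcal K=\mu+\kappa\mu^{2/3}$. Here $A$ is also diagonal, and $C$ is absolute.*
2. *$n\ge3$ and $\mathcal K=\mu+\kappa\mu^{1-1/(2n-2)}/\log^2(2\mu)$. Here $C$ depends only on $n$.*

*Proof.* Examples extend to higher dimensions by adding unused coordinates. Use regime (i) for the first case, and regime (ii) with $m=n-1$ for the second.

For bounded $\mu$, use the classical example (see [5]) with $D=I$, $A=\operatorname{diag}(1,\kappa)$, $\nabla f(x_0)=(1,1)^T$ and $\alpha_0=(\kappa+1)/2$. Its factor is $(\kappa-1)/(\kappa+1)$. We may therefore assume that $\mu$ is large.

If $\kappa<3m\rho^{-2}$, then $\mathcal K\le C\mu$. The example $A=I$, $D=\mu I$ has factor $1-1/\mu$, which suffices.

Otherwise, apply Lemma 4.1 with $a=3m/\kappa$. The condition number of $D^{-1}A$ is $(a+\nu_m)/a\le\kappa$. By periodicity, $\alpha_0=\alpha_K$ is a Rayleigh quotient of $A$, so it is admissible. Over each period, the error is multiplied by

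$$\prod_{k=0}^{K-1}\Big(1-\frac a{\alpha_k}\Big)=\prod_{k=0}^{K-1}(1+a\beta_k)^{-1}\ge\exp\Big(-\frac C{\kappa\rho^2}\Big).$$

The R-factor is thus at least $\exp(-C/(\kappa\rho^2K))$. This accounts for the second term of $\mathcal K$, and the example $A=I$, $D=\mu I$ accounts for the first. Take the slower of the two.

In regime (i), both matrices in (4.1) are diagonal. In regime (ii), an orthogonal change of variables makes $D$ diagonal without changing the algorithm. □

**Remark 4.1.** Along these periodic runs, $f$ decreases by a fixed factor in each period. Hence, for any $\eta>0$ and all sufficiently large $M$, the test (2.1) holds with $\lambda=1$ at every $k\ge M-1$. Theorem 4.1 makes no claim about the line-search version with a prescribed memory.

## 5. Conclusions

For strictly convex quadratics and a fixed metric $I\preceq D\preceq\mu I$, the Euclidean BB steplength raises the worst-case asymptotic cost of unit steps from $\kappa$ to $\mu+\kappa\mu^{2/3}$, both in the plane and for commuting matrices. In dimension $n\ge3$, noncommuting pairs can be strictly worse, and the exponent of $\mu$ is $1-1/(2n)+O(n^{-2})$. Using $\|s_k\|_D^2$ in the denominator of (1.2) removes the dependence on $\mu$.

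For $n\ge3$, we have not closed the gap between the exponents $1-1/(2n-2)$ and $1-1/(2n-1)$. Sharp bounds for a prescribed short memory and for slowly varying metrics also remain to be found.
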